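# Verifying Solvability of the Model Unavailable MARE from Noisy Data: The Exact Worst-Case Exponent for Slowly Decaying Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much noisy data is needed, in the worst case, to verify that the discrete-time modified algebraic Riccati equation (MARE) has a stabilizing solution when the system model is unavailable. The plant has $m$ inputs, arbitrary order and Gaussian process noise. A given gain places the closed-loop poles inside the circle of radius $\rho$ and keeps the sensitivity at most $C$ outside that circle. The task is to distinguish a critical value at most $\gamma_0$ from one at least $\gamma$, where $0\le\gamma_0<\gamma<1-C^{-2}$. If $1-\gamma<(1-\gamma_0)^m$, the least exploration energy is $\exp[(\Gamma_*+o(1))/(1-\rho)]$ as $\rho\to1$ with the other parameters fixed, and $\Gamma_*$ is found in closed form. Otherwise no finite energy suffices once $\rho$ is close to 1. The lower bounds hold for all adaptive experiments with full state measurement. The exponent is attained by a single Q-function kernel computed from averaged input data. In the same limit, the minimax error in estimating the single-input critical value obeys an arcsine law.

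## 1 Introduction

The modified algebraic Riccati equation (MARE) governs linear quadratic control and estimation over channels that lose packets or fade [2–4], and it supplies the gains in discrete-time consensus [5]. Unlike the standard discrete-time algebraic Riccati equation (DARE), it may have no stabilizing solution for a stabilizable plant. One exists exactly when the characteristic parameter $\gamma$, which is the packet arrival probability, exceeds a critical value $\gamma_c$ of the plant. A design based on the MARE therefore begins by checking that $\gamma>\gamma_c$.

With a model, this check is a linear matrix inequality [2]. Vargas and González [6] rewrote the MARE as a DARE with a constrained input weighting, and Yan et al. [1] developed this into a model-free method. They solve the DAREs by Q-learning (QL) and estimate the single-input critical value by $1-r/\mathbb H_{uu}$, where $r$ is a large input weighting and $\mathbb H_{uu}$ is the input block of the Q-function kernel. Their data are noise-free, the required size of $r$ is not quantified, and their multi-input condition is only shown to be sufficient.

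Du et al. [7] detect solvability from the boundedness of a QL sequence, which takes infinitely many samples of the system matrices. Finite-data results exist when the plant is known and the channel is not [8]; the sample size then grows as the inverse square of the margin. For unknown plants without packet loss, [9, 10] give examples in which finding a stabilizing gain takes exponentially many samples. To our knowledge, the amount of data needed to verify solvability of the MARE for an unknown plant has not been determined.

This paper determines its exact worst-case exponent for every number $m$ of inputs. As in [1], an initial stabilizing gain is given. Its quality is described by a decay rate $\rho$ and a sensitivity bound $C$, and the order of the plant is unrestricted. For distinguishing $\gamma_c\le\gamma_0$ from $\gamma_c\ge\gamma$, with $\gamma_0<\gamma<1-C^{-2}$ fixed and $\rho\to1$, we prove the following.

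1. If $1-\gamma<(1-\gamma_0)^m$, the necessary and sufficient exploration energy is $\exp[(\Gamma_*+o(1))/(1-\rho)]$, with $\Gamma_*$ given by (6). The cost is thus exponential even at a fixed margin and with a robust stabilizing gain in hand.
2. If $1-\gamma\ge(1-\gamma_0)^m$, which can occur only with several inputs, no finite energy suffices.
3. For one input, the estimate of [1] attains the exponent when it is applied to averaged data with suitable weightings. For several inputs, the determinant of a discounted kernel attains it.

The plant class is of the type introduced in [11]. The lower bounds use Le Cam's two-point method [12], and integrator chains already serve as hard examples in [9]. The main new step is to show, by sweeping a potential onto the unit circle, that a multiple eigenvalue at 1 is asymptotically the worst case, and then to find the worst way of distributing its perturbed eigenvalues among the inputs.

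Section 2 formulates the problem, and Section 3 proves the lower bounds. Section 4 gives the algorithm and the matching upper bounds. Section 5 contains a numerical example, and Section 6 concludes.

*Notations:* $\succ$ and $\succeq$ denote the definite and semidefinite orders, $\|\cdot\|$ is the spectral norm, and $e_j$ is the $j$th unit vector. For a function of $\zeta$, $\langle\cdot\rangle$ is its mean and $\|\cdot\|_\infty$ its largest norm on $|\zeta|=1$. The topological entropy of $A$ is $h(A)=\sum_i\max\{0,\ln|\lambda_i(A)|\}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to1$ with the other parameters fixed, and are uniform over the plants.

## 2 Problem formulation

Consider the MARE
$$X=A^TXA-\gamma A^TXB(B^TXB+R)^{-1}B^TXA+Q,\tag{1}$$
where $B\in\mathbb R^{n\times m}$, $R\succ0$, $Q\succeq0$, $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable. It has a mean-square stabilizing solution if and only if
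$$(1-\gamma)A^TXA+\gamma(A-BK_1)^TX(A-BK_1)\prec X\tag{2}$$
for some $X\succ0$ and some $K_1$. The values $\gamma\in(0,1)$ with this property form an interval $(\gamma_c,1)$ [2, 3]. We write
$$a(A,B)=-\tfrac12\ln(1-\gamma_c).$$

Data are collected from
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad u(k)=-Kx(k)+v(k),\tag{3}$$
where $x(0)=0$, the $w(k)$ are independent $\mathcal N(0,I_n)$ vectors, $K$ is the given gain and $v$ is the exploring signal. Let $F=A-BK$ and, in the delay variable $\zeta=z^{-1}$,
$$W(\zeta)=\zeta K(I-\zeta F)^{-1},\qquad S(\zeta)=I-W(\zeta)B.\tag{4}$$
Then $u=Sv-Ww$, so $S$ is the sensitivity of the loop.

Fix $C>1$ and $0<\rho<1$, and put $\mathbb D=\{|\zeta|\le1/\rho\}$. The class $\mathcal P$ consists of all real triples $(A,B,K)$, with $m$ inputs and any order $n$, such that

- every eigenvalue of $F$ has modulus less than $\rho$;
- $\|S(\zeta)\|\le C$ on $\mathbb D$;
- $\|W\|_\infty\le1$.

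The last condition only fixes the unit of the input. Lemma 1 shows that $\gamma_c\le1-C^{-2}$ throughout $\mathcal P$, so we fix $0\le\gamma_0<\gamma<1-C^{-2}$.

A *learner of energy $N$* knows $n$, $K$, $C$ and $\rho$, and observes the state. It chooses $v$ causally, possibly at random, over any finite horizon, subject to $\mathbb E\sum_k|v(k)|^2\le N$. It *verifies solvability* if, for plants in $\mathcal P$, it accepts with probability at least $3/4$ when $\gamma_c\le\gamma_0$, and with probability at most $1/4$ when $\gamma_c\ge\gamma$. Let $N^*$ be the infimum of the energies of such learners.

Put
$$\alpha=\ln(1/\rho),\quad c=\ln C,\quad a_0=-\tfrac12\ln(1-\gamma_0),\quad a_1=-\tfrac12\ln(1-\gamma).$$
Thus $\alpha\sim1-\rho$ and $0\le a_0<a_1<c$. The condition $1-\gamma<(1-\gamma_0)^m$ reads $a_1>ma_0$. When it holds, define
$$D=m(c-a_0),\qquad p=\frac{\pi(a_1-ma_0)}{2D},\qquad q=\begin{cases}\pi/2,&m=1,\\[2pt] \dfrac{\pi(2c-a_1-ma_0)}{2D},&m\ge2.\end{cases}\tag{5}$$
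Then $0<p<q\le\pi/2$. The aim is to prove that $\alpha\ln N^*\to\Gamma_*$, where
$$\Gamma_*=2D\ln\frac1{t_*},\qquad t_*=\frac{\sin p}{\sin q}.\tag{6}$$

## 3 Bounding the required data from below

In this section we construct pairs of plants whose data are almost indistinguishable but whose critical values are far apart.

Since $\det S(\zeta)=\det(I-\zeta A)/\det(I-\zeta F)$, the zeros of $\det S$ in $\mathbb D$ are the reciprocals of the eigenvalues of $A$ of modulus at least $\rho$. Jensen's formula gives Bode's integral
$$h(\theta A)=\langle\ln|\det S(\theta\zeta)|\rangle,\qquad0<\theta\le1.\tag{7}$$
The first lemma collects the auxiliary facts about $\gamma_c$ that will be needed.

**Lemma 1.** *Let $(A,B,K)\in\mathcal P$ and $a=a(A,B)$.*

*(a) If $(1-\gamma)\langle S^*\Omega S\rangle\prec\Omega$ for some $\Omega\succ0$, then $\gamma>\gamma_c$. This holds for every $\gamma\in(0,1)$ and every triple with $F$ Schur stable.*

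*(b) $h(A)/m\le a\le h(A)$.*

*(c) $a\le c$, and $a\le(1-1/y)c+h(\rho^{y-1}A)/y$ for every $y\ge1$.*

*(d) Suppose the first row of $S$ vanishes at distinct points $\zeta_j$ of the open unit disc, forming a set closed under conjugation. Then $a\ge\sum_j\ln(1/|\zeta_j|)$.*

*(e) Suppose the zeros $\zeta_j$ of $\det S$ in the open unit disc are simple and the left null vectors of the $S(\zeta_j)$ are linearly independent. Then $a\le\max_j\ln(1/|\zeta_j|)$, where an empty maximum is $0$.*

**Proof.** For (a), let $X=F^TXF+K^T\Omega K+\varepsilon I$. When $\varepsilon=0$,
$$B^TXB=\langle S^*\Omega S\rangle-\Omega\prec\tfrac{\gamma}{1-\gamma}\Omega,$$
and the strict bound persists for small $\varepsilon>0$. With $K_1=K/\gamma$, the left side of (2) equals $F^TXF+\frac{1-\gamma}\gamma K^TB^TXBK\prec X$.

The other parts follow by taking determinants. For $X\succeq0$ define $\Phi(X)\preceq X$ by
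$$x^T\Phi(X)x=(1-\gamma)x^TXx+\gamma\min_u(x+Bu)^TX(x+Bu).$$
Then (2) is feasible if and only if $A^T\Phi(X)A\prec X$ for some $X\succ0$. Moreover, $\det\Phi(X)=(1-\gamma)^{\operatorname{rank}B}\det X$ for $X\succ0$.

Call $(\bar A,\bar B)$ a *quotient* if $\Pi A=\bar A\Pi$ and $\bar B=\Pi B$ for a nonzero real matrix $\Pi$ of full row rank. Let $\bar\Phi$ be the corresponding map. We claim that (2) is feasible if and only if $|\det\bar A|^2(1-\gamma)^{\operatorname{rank}\bar B}<1$ for every quotient.

Suppose $A^T\Phi(X)A\prec X$, and define $\bar x^T\bar X\bar x=\min\{x^TXx:\Pi x=\bar x\}$. Then $\Pi^T\bar\Phi(\bar X)\Pi\preceq\Phi(X)$. Evaluating at the minimizer gives $\bar A^T\bar\Phi(\bar X)\bar A\prec\bar X$, and the determinant inequality follows.

Conversely, suppose (2) is infeasible. For $\varepsilon>0$, the map $X\mapsto A^T\Phi(X)A+\varepsilon I$, normalized by its trace, is a continuous self-map of
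$$\{X:\operatorname{tr}X=1,\ X\succeq\varepsilon(\|A\|^2+n\varepsilon)^{-1}I\}.$$
Brouwer's theorem gives $A^T\Phi(X_\varepsilon)A+\varepsilon I=s_\varepsilon X_\varepsilon$, and infeasibility forces $s_\varepsilon>1$. Let $X\ne0$ be a limit point as $\varepsilon\to0$. Passing to the limit for each fixed $u$ gives $A^T\Phi(X)A\succeq X$.

Hence $\ker A^TXA\subseteq\ker X$. Since $\operatorname{rank}A^TXA\le\operatorname{rank}X$, these kernels coincide, so $\ker X$ is $A$-invariant. Write $X=\Pi^T\bar X\Pi$ with $\bar X\succ0$. The resulting quotient satisfies $\bar A^T\bar\Phi(\bar X)\bar A\succeq\bar X$ and violates the determinant inequality. This proves the claim.

Quotients with $\bar B=0$ are Schur stable by stabilizability. Therefore, for $s\le\alpha$,
$$a(e^sA,B)=\max\Big\{0,\ \max_{\bar B\ne0}\frac{\ln|\det\bar A|+s\dim\bar A}{\operatorname{rank}\bar B}\Big\}.\tag{8}$$
This gives (b), the lower bound coming from the quotient that carries the eigenvalues of modulus greater than 1.

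The function (8) is nondecreasing and convex in $s$. The triple $(A/\rho,B,K/\rho)$ has sensitivity $S(\zeta/\rho)$, so (a) with $\Omega=I$ gives $a(A/\rho,B)\le c$. Monotonicity gives $a\le c$, and interpolation between $s=\alpha$ and $s=-(y-1)\alpha$ gives the rest of (c).

Finally, if $\eta^TS(\zeta_j)=0$, then $l^T=\eta^TW(\zeta_j)$ satisfies $l^TB=\eta^T$ and $l^TA=\zeta_j^{-1}l^T$. In (d), these eigenvectors with $\eta=e_1$ define a quotient with $\operatorname{rank}\bar B=1$. In (e), every quotient has $\operatorname{rank}\bar B$ at least equal to its number of eigenvalues of modulus greater than 1. Both statements follow from (8). ∎

Call a real rational $m\times m$ function $S$ *admissible* if $S(0)=I$ and $S$ is analytic with $\|S\|\le C$ on $\mathbb D$.

**Lemma 2.** *Let $S_0,S_1$ be admissible, and let $[S_0\ S_1]$ have McMillan degree $n$. They are the sensitivities of two plants in $\mathcal P$ with the same $F$ and $K$. For every learner of energy $N$, the total variation distance between the two laws of the data is at most*
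$$\tfrac12\,\sigma\sqrt N\,\|S_0-S_1\|_\infty,\qquad\sigma^2=n\frac{1+\rho}{1-\rho}.\tag{9}$$
*In particular, if the first plant has $a\le a_0$ and the second has $a\ge a_1$, then $N^*\ge\sigma^{-2}\|S_0-S_1\|_\infty^{-2}$.*

**Proof.** Take a minimal realization $(F,[B_0\ B_1],K)$ of $[I-S_0\ \ I-S_1]$ with observability Gramian $I$. Then $\langle|Wx|^2\rangle=|x|^2$, so $\|B_0-B_1\|\le\|S_0-S_1\|_\infty$.

Let $z_1,\dots,z_n$ be the eigenvalues of $F$, which have modulus less than $\rho$. Each entry of $Wx$ lies in the span of the orthonormal functions [14]
$$\frac{\sqrt{1-|z_j|^2}}{z-z_j}\prod_{i<j}\frac{1-\bar z_iz}{z-z_i},\qquad j=1,\dots,n.$$
Their squared moduli on the unit circle are at most $(1+\rho)/(1-\rho)$. Hence $\|W\|_\infty\le\sigma$ by the Cauchy–Schwarz inequality.

Replace $K$ by $K/\sigma$ and $B_i$ by $\sigma B_i$, and put $A_i=F+B_iK$. Both plants belong to $\mathcal P$, and their data obey $x(k+1)=Fx(k)+B_iv(k)+w(k)$. By the chain rule, the relative entropy of the two laws is
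$$\tfrac12\mathbb E\sum_k|(B_0-B_1)v(k)|^2\le\tfrac12\sigma^2N\|S_0-S_1\|_\infty^2.$$
Pinsker's inequality gives (9). Verification requires a distance of at least $1/2$. ∎

We also use the Poisson kernel $P_t(\phi)=(1-t^2)/|1-te^{i\phi}|^2$, $0<t<1$, which decreases on $[0,\pi]$. Its primitive $\Psi_t(\phi)=\int_0^\phi P_t$ satisfies $\tan(\Psi_t/2)=\frac{1+t}{1-t}\tan(\phi/2)$. It follows that
$$\Psi_{t_*}(q-p)=q+p,\qquad P_{t_*}(q-p)=\frac{\sin(q+p)}{\sin(q-p)}\ge1.\tag{10}$$
The same identities with $q=\pi/2$ and $p=\arcsin t$ give
$$\frac1\pi\int_0^\pi\max\{P_t-1,0\}\,d\phi=\frac2\pi\arcsin t.\tag{11}$$
Define $\phi_t$ by $\Psi_t(\phi_t)=q+p$. It is strictly decreasing in $t$, and $a_1=ma_0+2Dp/\pi$. Therefore
$$ma_0+\frac{D'}\pi(q+p-\phi_t)>a_1\tag{12}$$
whenever $t>t_*$ and $D'<D$ is sufficiently close to $D$.

### 3.1 Single-Input Case

The construction splits a $\nu$-fold eigenvalue at 1 into a small ring, part of which is unstable. It is written for general $m$ because it is used again below.

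Fix $t\in(0,1)$ and $D'\in(0,D)$, and choose an even integer $\nu=D'/\alpha+O(1)$. The function
$$\beta(\zeta)=\frac{\rho(1-\zeta)}{1-\rho^2\zeta}$$
maps $\mathbb D$ onto the closed unit disc, with $\beta(0)=\rho$ and $\beta(1)=0$. For each root $\xi=te^{i\phi}$, $|\phi|<\pi$, of $\xi^\nu=-t^\nu$, put
$$b_\xi=\frac{\beta-\xi}{1-\bar\xi\beta}\cdot\frac{1-\bar\xi\rho}{\rho-\xi}.$$
Also put
$$d(\zeta)=\frac{1-(e^{a_0}\zeta)^m}{1-(\rho^2e^{-a_0}\zeta)^m}.$$

These factors equal 1 at $\zeta=0$ and have constant modulus on $\partial\mathbb D$. Call the logarithm of this modulus the *size* of the factor. Sizes add under multiplication, and the size of $d$ is $ma_0+m\alpha$.

The factor $b_\xi$ has a single zero $\zeta_\xi=1+O(\alpha)$. By Jensen's formula and expansion at $\rho=1$, its size is
$$\alpha+\ln\frac1{|\zeta_\xi|}=\ln\Big|\frac{1-\bar\xi\rho}{\rho-\xi}\Big|=\alpha P_t(\phi)+O(\alpha^2).\tag{13}$$
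Passing to Riemann sums, all the $b_\xi$ together have size $D'+o(1)$. Those with $|\phi|\le\phi_t$ have size $D'(q+p)/\pi+o(1)$, and
$$\sum_{|\phi|\le\phi_t}\ln\frac1{|\zeta_\xi|}=\frac{D'}\pi(q+p-\phi_t)+o(1).\tag{14}$$

The full product is
$$f=d\prod_\xi b_\xi=U(\beta^\nu+t^\nu),\qquad U=\frac{1+t^\nu\rho^\nu}{\rho^\nu+t^\nu}\cdot\frac d{1+t^\nu\beta^\nu}.$$
Let $\chi=1-(\beta/\rho)^\nu$. Then $\chi(0)=0$, and both $U$ and $\chi$ are $O(1)$ on $\mathbb D$. Factoring $1-\chi^m$ gives
$$f-t^\nu U\chi^m=U\beta^\nu\big[1+(t/\rho)^\nu(1+\chi+\dots+\chi^{m-1})\big].\tag{15}$$
The bracket tends to 1 uniformly. Hence, for $\rho$ near 1, the only zeros of (15) in the open unit disc are those of $d$.

**Theorem 1.** *For $m=1$, $\liminf_{\rho\to1}\alpha\ln N^*\ge\Gamma_*$.*

**Proof.** Choose $t>t_*$ and $D'$ satisfying (12), and take
$$S_1=f,\qquad S_0=f-t^\nu U\chi.$$
The size of $f$ tends to $a_0+D'<c$, and $S_0-S_1=O(t^\nu)$ on $\mathbb D$. Both functions are thus admissible for $\rho$ near 1, and their degrees are $O(1/\alpha)$.

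By Lemma 1(b), $a=h$ for one input. The first plant has $a=a_0$ by (15). The second has $a>a_1$ by (12) and (14). Lemma 2 gives $N^*\ge\mathrm{const}\cdot\alpha^2t^{-2\nu}$, so $\liminf\alpha\ln N^*\ge2D'\ln(1/t)$. Let $D'\to D$ and then $t\to t_*$. ∎

### 3.2 Multi-Input Case

With several inputs, an arbitrarily small perturbation can spread the unstable modes over all input directions.

**Lemma 3.** *Let $S$ be admissible with $\|S\|<C$ on $\mathbb D$. Suppose $\det S$ has the same zeros as $d$ in the open unit disc, counting multiplicity. Then arbitrarily close to $S$ there is an admissible $\tilde S$, of degree at most $\deg S+m^2$, such that every plant in $\mathcal P$ with sensitivity $\tilde S$ has $a\le a_0$.*

**Proof.** First replace $S(\zeta)$ by $S(s\zeta)$, with $s<1$ close to 1. If $a_0=0$, no zero remains in the closed unit disc and $a=0$.

Otherwise exactly $m$ simple zeros $\zeta_j$ remain there, with $e^{-a_0}<|\zeta_j|<1$. Choose left null vectors $\eta_j$ of $S(\zeta_j)$ compatibly with conjugation, and put
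$$\eta_j'=\eta_j+\varepsilon(1,\zeta_j,\dots,\zeta_j^{m-1})^T.$$
Their determinant is a polynomial in $\varepsilon$ with a Vandermonde leading coefficient, so they are independent for small $\varepsilon>0$.

Add to $S$ the real matrix polynomial of degree at most $m$ that vanishes at 0 and equals $-\bar\eta_j'\eta_j'^TS(\zeta_j)/|\eta_j'|^2$ at $\zeta_j$. This polynomial tends to zero with $\varepsilon$, and the sum $\tilde S$ satisfies $\eta_j'^T\tilde S(\zeta_j)=0$. By Rouché's theorem, the $\zeta_j$ remain simple and are the only zeros in the closed unit disc. Lemma 1(e) applies. ∎

**Theorem 2.** *Let $m\ge2$.*

*(i) If $a_1\le ma_0$, then $N^*=\infty$ whenever $m\alpha<c-a_1$.*

*(ii) If $a_1>ma_0$, then $\liminf_{\rho\to1}\alpha\ln N^*\ge\Gamma_*$.*

**Proof.** (i) Form $d$ with $a_1/m$ in place of $a_0$. Its size is $a_1+m\alpha<c$. A plant with sensitivity $\operatorname{diag}(d,1,\dots,1)$ has $a\ge a_1$ by Lemma 1(d). Lemma 3 gives arbitrarily close sensitivities of bounded degree with $a\le a_1/m\le a_0$. Lemma 2 then gives $N^*=\infty$.

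(ii) Choose $t>t_*$ and $D'$ satisfying (12), and put $f_1=d\prod_{|\phi|\le\phi_t}b_\xi$. Since $D(q+p)/\pi=c-ma_0$, the size of $f_1$ tends to
$$ma_0+(c-ma_0)D'/D<c.$$
The remaining factors have total size $(m-1)cD'/D+o(1)$, and each conjugate pair has size $O(\alpha)$. Split these pairs into $m-1$ groups whose products $f_2,\dots,f_m$ have sizes tending to $cD'/D<c$.

Let $Z$ be the $m\times m$ matrix with ones just below the diagonal and zeros elsewhere. Define
$$S_1=\operatorname{diag}(f_1,\dots,f_m)+\varepsilon\chi Z,\qquad S_0=S_1+(-1)^m\varepsilon^{1-m}t^\nu U\chi\,e_1e_m^T.$$
For a small fixed $\varepsilon>0$ and $\rho$ near 1, both are admissible with norm less than $C$. Their degrees are $O(1/\alpha)$, and they differ by $O(t^\nu)$.

The first row of $S_1$ is $(f_1,0,\dots,0)$, and the zeros of $f_1$ in the open unit disc are distinct. Lemma 1(d), (12) and (14) give $a>a_1$ for its plant.

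On the other hand, $\det S_0=f-t^\nu U\chi^m$. By (15) and Lemma 3, we can move $S_0$ by less than $t^\nu$ so that its plant has $a\le a_0$. The conclusion follows from Lemma 2 as in Theorem 1. ∎

**Remark 1.** The two plants share $F$ and $K$, so the bounds hold even if the learner is told the closed-loop matrix. If $\alpha\ln N$ tends to a limit below $\Gamma_*$, the distance (9) tends to zero. No test then does appreciably better than guessing on such a pair.

## 4 Attaining the bound without system model

In this section the lower bounds are matched by a test that uses only the signals $v$ and $u$.

Take the state weighting $Q=K^TK$, an input weighting $\Omega\succeq I$ and a discount $0<\theta\le1$. Let $H_\theta(\Omega)$ be the input block $\mathbb H_{uu}$ of the optimal Q-function kernel of the noise-free plant. Thus $u_0^TH_\theta(\Omega)u_0$ is the least value of
$$\sum_{k\ge0}\theta^{2k}\big(u(k)^T\Omega u(k)+|Kx(k)|^2\big)$$
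subject to $x(0)=0$ and $u(0)=u_0$.

Since $u=Sv$ and $Kx=(I-S)v$, this value is the minimum of $\langle|V(\theta\zeta)g(\zeta)|^2\rangle$ over Hardy space functions $g$ with $g(0)=u_0$, where
$$V=\begin{bmatrix}\Omega^{1/2}S\\ I-S\end{bmatrix},\qquad V^*V\succeq\tfrac12I.$$
The matrix Szegő theorem [15] states that
$$\ln\det H_\theta(\Omega)=\langle\ln\det(V^*V)(\theta\zeta)\rangle.\tag{16}$$

For a polynomial estimate $\hat S$ with $\hat S(0)=I$, define $\hat V$ and $\hat H_\theta$ in the same way. Then $\hat H_\theta$ is the kernel block of a noise-free shift register that stores past values of $v$, and it can be computed from one DARE or by QL.

Suppose $\|\hat S-S\|_\infty\le\delta$ and $I\preceq\Omega\preceq rI$. Then $\|\hat V-V\|\le\delta\sqrt{2r}$ on the closed unit disc. Together with $V^*V\succeq I/2$, this gives, for $\kappa=2\delta\sqrt r<1$,
$$(1-\kappa)^2H_\theta(\Omega)\preceq\hat H_\theta(\Omega)\preceq(1+\kappa)^2H_\theta(\Omega).\tag{17}$$

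It remains to bound the bias caused by a finite weighting. For $y\ge1$ and $0<t<1$, define
$$J(y,t)=\frac1{2\pi}\int_{-\infty}^{\infty}\min\Big\{\frac12\ln\frac{x^2+(y+1)^2}{x^2+(y-1)^2},\ \ln\frac1t\Big\}dx.\tag{18}$$

**Lemma 4.** *We have $J(y,t)=\frac1\pi\int_0^\pi\min\{P_t(\phi),y\}\,d\phi$. Moreover, fix $\Delta\ge0$ and put $\theta=\rho^{y-1}$. Every plant in $\mathcal P$ with $h(A)\le mc-\Delta$ satisfies*
$$\big\langle\ln\max\{|\det S(\theta\zeta)|,\ t^{\Delta/\alpha}\}\big\rangle\le mc-\Delta J(y,t)+o(1).$$

**Proof.** Put $b=(x+iy-i)/(x+iy+i)$. By Jensen's formula, the integrand in (18) is the mean over $\phi$ of
$$\ln\Big|\frac{1-te^{-i\phi}b}{b-te^{i\phi}}\Big|.$$
This is the Green function of the upper half-plane at $x+iy$, with a pole at height $P_t(\phi)$. Its integral over $x$ is $2\pi\min\{P_t(\phi),y\}$, which proves the first statement.

The function $\Upsilon=mc-\ln|\det S|$ is nonnegative and superharmonic in the interior of $\mathbb D$. The Green function of this disc is
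$$G(\zeta,\omega)=\ln\Big|\frac{1-\rho^2\bar\omega\zeta}{\rho(\zeta-\omega)}\Big|.$$
We use the balayage theorem [13, Chapter 5]. For a nonnegative superharmonic function and a compact subset of the disc, it gives a positive measure on that set whose Green potential is at most the function everywhere, and equals it on the set outside a polar subset.

Apply this to $\Upsilon$ and the unit circle. Polar subsets of the circle have zero length, and $\langle G(\cdot,\omega)\rangle=\alpha$ for $|\omega|=1$. By (7), the measure therefore has mass
$$\langle\Upsilon\rangle/\alpha=(mc-h(A))/\alpha\ge\Delta/\alpha.$$
Hence $\Upsilon\ge(\Delta/\alpha)\int G(\cdot,\omega)\,d\mu(\omega)$ for a probability measure $\mu$ on the unit circle. By concavity of the minimum,
$$\ln\max\{|\det S|,t^{\Delta/\alpha}\}\le mc-\min\Big\{\Upsilon,\frac\Delta\alpha\ln\frac1t\Big\}\le mc-\frac\Delta\alpha\int\min\Big\{G(\cdot,\omega),\ln\frac1t\Big\}d\mu(\omega).$$

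Average over the circle of radius $\theta$. By rotation invariance we may take $\omega=1$, so the bound no longer depends on the plant. Writing the angle as $\alpha x$, it becomes
$$mc-\frac\Delta{2\pi}\int_{-\pi/\alpha}^{\pi/\alpha}\min\Big\{G(\theta e^{i\alpha x},1),\ln\frac1t\Big\}dx.$$
The integrand is nonnegative and converges pointwise to that of (18). Fatou's lemma completes the proof. ∎

**Algorithm 1**

**Input:** The gain $K$, the bounds $C$ and $\rho$, parameters $\gamma_0,\gamma$ with $a_1>ma_0$, and an energy $N$.

**Step 1:** Put $N_1=\lfloor N/m\rfloor$ and $L=\lceil\alpha^{-1}\ln N_1\rceil$. Apply one unit impulse $v=e_j$ every $L$ steps, $N_1$ times for each $j=1,\dots,m$. Let $v=0$ at all other times.

**Step 2:** For $1\le l<L$, let the $j$th column of $\hat S_l$ be the average value of $u$ observed $l$ steps after an impulse $e_j$. Put $\hat S=I+\sum_l\hat S_l\zeta^l$.

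**Step 3:** Set
$$\delta=\frac1\alpha\Big(\frac{mL}{\sqrt{N_1}}+\frac{(m+1)C}{(1-\rho)N_1}\Big),\qquad r=\frac{\alpha^2}{4\delta^2},\qquad y=\frac{\sin(q+p)}{\sin(q-p)},\qquad\theta=\rho^{y-1}.$$

**Step 4:**  Compute
$$\hat h=\frac12\ln\det\frac{\hat H_\theta(rI)}{(1-\alpha)^2r}.$$

**Step 5:** Accept if and only if $(1-1/y)c+\hat h/y<a_1$.

**End.**

**Theorem 3.** *Fix $m\ge1$, $C>1$ and $0\le\gamma_0<\gamma<1-C^{-2}$ with $1-\gamma<(1-\gamma_0)^m$. If $\alpha\ln N\to\Gamma>\Gamma_*$, then for $\rho$ near 1 Algorithm 1 verifies solvability with error probability at most $\alpha$. Consequently*
$$\lim_{\rho\to1}(1-\rho)\ln N^*=2m(c-a_0)\ln\frac{\sin q}{\sin p}.$$

**Proof.** First we bound the error of $\hat S$. By Cauchy's estimate, the $l$th Taylor coefficient of $S$ has norm at most $C\rho^l$. Truncation and the responses to earlier impulses therefore contribute at most $(m+1)C\rho^L/(1-\rho)$ to $\|\hat S-S\|_\infty$.

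Since $\|W\|_\infty\le1$, the noise in each entry of $\hat S_l$ has variance at most $1/N_1$. Its expected contribution is thus at most $mL/\sqrt{N_1}$. As $\rho^L\le1/N_1$, Markov's inequality gives $\|\hat S-S\|_\infty\le\delta$ with probability at least $1-\alpha$. We work on this event. Note that $L=O(\alpha^{-2})$, that $\alpha\ln r\to\Gamma$, and that (17) holds with $\kappa=\alpha$.

By (7), (16) and (17), $\hat h\ge h(\theta A)$. Lemma 1(c) then shows that the statistic in Step 5 is at least $a(A,B)$. Every plant with $\gamma_c\ge\gamma$ is rejected.

In the other direction, let $s_i\le C$ be the singular values of $S$ at a point of the unit disc. For $\Omega=rI$,
$$\det(V^*V/r)^{1/2}\le\prod_i\big(s_i+(C+1)r^{-1/2}\big)\le|\det S|+O(r^{-1/2}).$$
If $2\Delta\ln(1/t)<\Gamma$, the right side is eventually at most $(1+\alpha)\max\{|\det S|,t^{\Delta/\alpha}\}$. Thus (16), (17) and Lemma 4 give
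$$h(A)\le mc-\Delta\quad\Longrightarrow\quad\hat h\le mc-\Delta J(y,t)+o(1).\tag{19}$$

Now suppose $\gamma_c\le\gamma_0$. Lemma 1(b) gives $h(A)\le ma_0=mc-D$. Since $\Gamma>\Gamma_*$, (19) applies with $\Delta=D$ and some $t<t_*$.

By (10), $y=P_{t_*}(q-p)<(1+t_*)/(1-t_*)$. The first entry of the minimum in (18) therefore exceeds $\ln(1/t_*)$ near $x=0$. Using Lemma 4 and (10), we obtain
$$J(y,t)>J(y,t_*)=1+\frac{y(q-p)-(q+p)}\pi.$$
For $\rho$ near 1, the statistic in Step 5 is thus strictly less than
$$c-\frac{D(q-p)}\pi-\frac1y\Big[c-ma_0-\frac{D(q+p)}\pi\Big].$$
If $m=1$, then $y=1$ and this equals $a_0+2Dp/\pi=a_1$. If $m\ge2$, the bracket vanishes and $D(q-p)/\pi=c-a_1$, so it again equals $a_1$. The plant is accepted.

The limit follows from Theorems 1 and 2(ii). ∎

**Remark 2.** The experiment lasts at most $NL$ steps, so its length has the same exponent as its energy. For $m=1$ there is no discount, and
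$$1-e^{-2\hat h}=1-(1-\alpha)^2r/\hat H_1(r).$$
This is the estimate of [1], with $Q=K^TK$ and a safety factor. In the present class, no other estimate and no adaptive choice of experiments improves its exponent.

The same bounds give the exact limiting error of estimation.

**Theorem 4.** *Fix $m\ge1$ and $C>1$. Let $\rho\to1$ and $\alpha\ln N\to\Gamma\in(0,\infty)$, and put*
$$\Lambda=\frac{2mc}\pi\arcsin e^{-\Gamma/(2mc)}.$$
*Among learners of energy $N$, the least worst-case mean absolute error over $\mathcal P$ in estimating $h(A)$ tends to $\Lambda/2$. For $m=1$, the corresponding error in estimating $\gamma_c$ tends to $(1-e^{-2\Lambda})/2$.*

**Proof.** Run Steps 1–4 with $y=1$, and fix $t\in(e^{-\Gamma/(2mc)},1)$. The derivation of (19) applies to every fixed $\Delta\in[0,mc]$. By (11) and Lemma 4, $J(1,t)=1-\frac2\pi\arcsin t$. Apply (19) on a finite grid of values of $\Delta$ with mesh $\varepsilon$. With probability at least $1-\alpha$,
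$$h(A)\le\hat h\le h(A)+\varepsilon+\frac{2mc}\pi\arcsin t+o(1).$$
Let $\varepsilon\to0$ and $t\to e^{-\Gamma/(2mc)}$. We obtain a confidence interval for $h(A)$, contained in $[0,mc]$, of length at most $\Lambda+o(1)$. For $m=1$, its image under $h\mapsto1-e^{-2h}$ has length at most $1-e^{-2\Lambda}+o(1)$. Taking midpoints proves the upper bounds.

For the lower bounds, take the pair $S_0,S_1$ of Theorem 1 or Theorem 2(ii) with $a_0=0$. Its admissibility holds for every $t\in(0,1)$ and $D'<mc$. Choose $t<e^{-\Gamma/(2mc)}$, and choose $D'$ so close to $mc$ that $2D'\ln(1/t)>\Gamma$. Then the distance (9) tends to zero.

The first plant has $h=0$. By (11) and (13), the second has $h=\frac{2D'}\pi\arcsin t+o(1)$. For any estimator, the sum of its two mean absolute errors is at least the difference of the two target values times one minus the total variation distance. Let $D'\to mc$ and $t\to e^{-\Gamma/(2mc)}$. ∎

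These results concern the worst case. The last theorem shows that an individual plant is easy to verify, for any $m$, when the solution of its MARE at a slightly smaller parameter is moderate.

**Theorem 5.** *Let $(A,B,K)\in\mathcal P$, $\|\hat S-S\|_\infty\le\delta$, $r\ge1$ and $\kappa=2\delta\sqrt r<1$. Accept if*
$$(1-\gamma)\hat H_1(\Omega)\prec(1-\kappa)^2\Omega\quad\text{for some }\Omega\text{ with }I\preceq\Omega\preceq rI.$$
*Acceptance implies $\gamma>\gamma_c$. Conversely, let $\gamma_c<\gamma'<\gamma$, and let $X$ be the stabilizing solution of (1) for $\gamma'$, $Q=K^TK$ and $R=I$. Acceptance occurs whenever $r\ge(1+\|B^TXB\|)/\gamma'$ and $4\kappa\le\gamma-\gamma'$.*

**Proof.** By (17), acceptance gives $(1-\gamma)H_1(\Omega)\prec\Omega$. The pair $(A,K)$ is detectable, so the optimal gain for this cost is stabilizing. Its sensitivity $S'$ satisfies $\langle S'^*\Omega S'\rangle\preceq H_1(\Omega)$, and Lemma 1(a) applies.

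For the converse, use the weighting of [1, 6],
$$\Omega=\big[I+(1-\gamma')B^TXB\big]/\gamma'.$$
It lies between $I$ and $rI$. The matrix $X\succeq0$ solves the DARE with this weighting, and by detectability it is the stabilizing solution. Hence $(1-\gamma')H_1(\Omega)=\Omega-I\prec\Omega$. Since
$$\Big(\frac{1-\kappa}{1+\kappa}\Big)^2\ge1-4\kappa\ge\frac{1-\gamma}{1-\gamma'},$$
acceptance follows from (17). ∎

**Remark 3.** Theorem 5 is consistent with Theorem 2(i). Each solvable plant is accepted once the data are accurate enough, but in the regime of Theorem 2(i) no single accuracy serves all plants with $\gamma_c\le\gamma_0$.

## 5 Numerical example

The following values are evaluated from the formulas; no simulation is involved.

For $C=2$, $\gamma_0=0$ and $\gamma=1/2$, formula (6) gives:

| $m$ | $p$ | $q$ | $\Gamma_*$ |
|---|---|---|---|
| 1 | $\pi/4$ | $\pi/2$ | 0.480 |
| 2 | $\pi/8$ | $3\pi/8$ | 2.444 |
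| 3 | $\pi/12$ | $\pi/4$ | 4.180 |

For a non-asymptotic instance, take $m=1$, $C=2$, $\rho=0.99$ and
$$S_0=\Big(\frac{1-\zeta}{1-\rho^2\zeta}\Big)^{68},\qquad S_1=\frac{S_0+2^{-68}}{1+2^{-68}}.$$
Both are admissible because $\rho^{-68}<2$. The first plant has all its eigenvalues at 1, so $\gamma_c=0$. The second has the eigenvalues $(1-\rho^2\xi)/(1-\xi)$ with $\xi^{68}=-2^{-68}$, which give $h\approx0.225$ and $\gamma_c\approx0.36$.

Here $n=68$ and $\|S_0-S_1\|_\infty\le3\cdot2^{-68}$. By Lemma 2, verifying solvability at $\gamma=0.35$ with $\gamma_0=0$ requires
$$N\ge\frac{2^{136}}{9\cdot68\cdot199}>7\times10^{35}.$$

The bias of a finite weighting is already visible in the second-order example of [1]. That plant has a double eigenvalue at 1, so its critical value is 0, whereas the reported estimate is 0.1653.

## 6 Conclusion

The worst-case data exponent for verifying solvability of the MARE has been determined for plants of unrestricted order with a fixed number of inputs, a fixed sensitivity bound and a decay rate tending to 1. In this regime, uniform verification is possible exactly when $1-\gamma<(1-\gamma_0)^m$. Its cost then has the exponent (6), which one Q-function kernel attains. The same analysis gives arcsine laws for estimating the topological entropy and the single-input critical value. The subexponential factors in $N^*$, and the exact cost when the order is bounded as well, remain open.
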